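# Scenario-Game ADMM with Binding Constraints: Sharp Residual Rates under Growth or Strong Monotonicity of the Average Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scenario-Game ADMM computes an equilibrium of a sampled stochastic game by solving one small game per scenario and averaging the results. When general convex constraints bind, the known guarantee for its squared residual after $k$ iterations is $o(1/k)$, even for strongly monotone games. We prove faster rates for the unmodified algorithm with any fixed penalty. We assume that the scenario pseudogradients are monotone and Lipschitz, that the constraint sets are closed and convex, and that a variational equilibrium with multipliers exists. If the sample-average pseudogradient has growth of order $p\in[2,4]$ at the equilibrium, the squared residual is $O(k^{-1/2-2/p})$. If it is strongly monotone, the squared residual is $O(k^{-2})$ and the squared error of the last iterate is $O(1/k)$. No potential function or error bound on the multipliers is needed. Two-scenario examples show that none of these exponents can be improved in the worst case.

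## I. Introduction

A stochastic game with chance constraints can be approximated by drawing scenarios, averaging the sampled costs, and enforcing every sampled constraint. Li et al. [1] proposed Scenario-Game ADMM (SG-ADMM) to solve the resulting game in parallel. Their Theorem 1 shows, for monotone games, that a Lyapunov function decreases in each iteration by at least a multiple of the squared residual. Their Theorem 2 adds a linear rate under strong monotonicity and cocoercivity, but only for iterations at which no constraint binds.

The sampled constraints affect the equilibrium only when they bind. For that case, general splitting theory gives a squared residual of $o(1/k)$ and, if every scenario is strongly monotone, a squared last-iterate error of $o(k^{-1/2})$ [2], [3]. Faster rates are known in convex optimization. Their proofs use a dual objective, which a general-sum game does not have.

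This paper makes three contributions. All concern variational equilibria of games with monotone, Lipschitz scenario pseudogradients and closed convex constraints, and all assume that multipliers exist.

1. We bound the residual in terms of the accumulated primal error. If the average game has growth of order $p\in[2,4]$, the squared residual is $O(k^{-1/2-2/p})$.
2. If the average game is strongly monotone, we double both known exponents, obtaining $o(k^{-2})$ for the squared residual and $o(1/k)$ for the squared last-iterate error. No individual scenario has to be strongly monotone.
3. We give matching lower bounds. They show that growth of order four or higher does not improve the worst-case exponent, that the condition number must enter the strongly monotone bounds, and that linear convergence can fail for a fixed strongly monotone game.

## II. Related Work

### A. ADMM for Games

SG-ADMM is an instance of Spingarn's method of partial inverses [4] and of progressive hedging for variational inequalities [5]. It is therefore a Douglas–Rachford method and a proximal point method [6]. Last-iterate rates for another ADMM-based solver of monotone variational inequalities appear in [7]. For strongly monotone Lipschitz games with shared affine constraints, Jia, Schaller and Xu [8] prove an $O(1/k)$ bound on the smallest squared step of an inexact ADMM.

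### B. Rates for Splitting Methods

For monotone operators, the $O(1/k)$ bound on the squared residual is classical and tight [2], [9], [10]. Santamaria [11] extends the $o(1/k)$ rate to unequal step sizes when one operator is a subdifferential.

The closest results to ours concern convex optimization. Brézis and Lions [9] obtained a squared residual of $O(k^{-2})$ for the proximal point method applied to a subdifferential. Davis and Yin [3] obtained $o(k^{-2})$ for ADMM with a strongly convex block and a sufficiently small penalty. Exact worst-case constants on bounded step-size ranges are given in [12], [13].

We borrow from this literature the idea of telescoping the values of a convex function, which in our case describes only the constraints. The new step is to compare iterates that lie many steps apart, with the lag chosen from the residuals. Our lower bounds use planar rotations as building blocks, as do [2], [9], [10].

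### C. Error Bounds and Acceleration

Linear or improved polynomial rates hold under polyhedrality, metric subregularity, or growth conditions on the full operator [5], [14], [15]. For SG-ADMM, such conditions control the multipliers as well as the decisions. Our conditions concern only the pseudogradients. Assuming regularity only along the consensus subspace is in the spirit of Rockafellar's elicited monotonicity [16].

One can also change the algorithm. Anchoring gives a squared residual of $O(k^{-2})$ for all solvable monotone inclusions [17]. Varying step sizes give a squared error of $O(k^{-2})$ when one operator is strongly monotone [18]. Our upper and lower bounds concern the fixed-penalty iteration of [1] and make no claim about optimality among all algorithms.

## III. Preliminaries

There are $N$ players. Player $i$ chooses $x_i\in\mathbb R^n$, and $x=(x_1,\dots,x_N)$. We write $\mathcal N_C(x)$ for the normal cone of a closed convex set $C$ at $x$. It is empty if $x\notin C$.

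**Definition 1.** A map $F$ is *monotone*, *$m$-strongly monotone*, or *$1/\Lambda$-cocoercive* if, for all $u,v$, the quantity $\langle F(u)-F(v),u-v\rangle$ is at least $0$, $m\|u-v\|^2$, or $\|F(u)-F(v)\|^2/\Lambda$, respectively. Here $m,\Lambda>0$.

For vectors $\mathbf w=(w^1,\dots,w^S)$ with one block in $\mathbb R^{Nn}$ per scenario, we use the averaged inner product
$$\langle\mathbf u,\mathbf w\rangle=\frac1S\sum_{j=1}^S (u^j)^\top w^j .$$
The map $Mx=(x,\dots,x)$ is then an isometry.

## IV. Scenario Game Problem

Given samples $\theta^1,\dots,\theta^S$, player $i$ minimizes $\frac1S\sum_j f_i(x;\theta^j)$ over $x_i$, subject to $h_i(x;\theta^j)\le0$ for all $j$. Define
$$F_j(x)=[\nabla_{x_i}f_i(x;\theta^j)]_{i=1}^N,\qquad C_j=\{x: h_i(x;\theta^j)\le 0\ \text{for all } i\}.$$
Let $\bar F=\frac1S\sum_jF_j$ and $F(\mathbf w)=(F_j(w^j))_{j=1}^S$. We seek $(x^*,\boldsymbol\lambda^*)$ with
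$$0\in F_j(x^*)+\mathcal N_{C_j}(x^*)+\lambda^{*j}\quad\text{for all } j,\qquad \sum_j\lambda^{*j}=0. \tag{1}$$

**Assumption 1.** Each $F_j$ is continuous and monotone on $\mathbb R^{Nn}$, each $C_j$ is closed and convex, and (1) has a solution.

Under Slater's condition, (1) is solvable for $\boldsymbol\lambda^*$ exactly when $x^*$ solves the variational inequality for $\bar F$ on $\bigcap_jC_j$. Such a point is called a variational equilibrium. It is a generalized Nash equilibrium whenever each constraint is imposed on all players whose decisions it involves [19].

**Remark 1.** The convergence proof in [1] uses monotonicity of the operator that stacks the players' partial normal cones. This property is not automatic for coupled constraints. When it holds, the values of that operator lie in $\mathcal N_{C_j}$, because $0$ is one of its values at every feasible point. The variational formulation used here therefore covers every case to which that proof applies.

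**Running Example.** Split the joint decision as $x=(a,b)$, and let each coordinate belong to a different player. Any continuous map is then a pseudogradient, since each coordinate can be integrated in its own variable. Take a continuous monotone map $H$ with $H(0)=0$, a matrix $\Theta$ with $\|\Theta\|\le1$, and $\beta>0$. There are two scenarios, labeled $\pm$:
$$C_\pm=\{(a,b): b\mp\Theta a\ge0\},\qquad F_\pm(a,b)=(H(a),\,5\cdot\mathbf 1)+\tfrac\beta2\nabla\|b\mp\Theta a\|^2. \tag{2}$$
Here $\mathbf 1$ is the all-ones vector. The point $(0,\mathbf 1)$ is strictly feasible, and (1) holds with $x^*=0$ and $\lambda^{*\pm}=(\mp5\Theta^\top\mathbf 1,0)$. Section VI uses this family to test our bounds.

## V. Scenario Games via Decentralized ADMM

### A. Decentralized ADMM

Fix $\rho>0$, a point $x(0)$, and multipliers with $\sum_j\lambda^j(0)=0$. For $k\ge1$, SG-ADMM computes
$$
\begin{aligned}
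0&\in F_j(w^j(k))+\mathcal N_{C_j}(w^j(k))+\lambda^j(k-1)+\rho\,(w^j(k)-x(k-1)),\\
x(k)&=\tfrac1S\textstyle\sum_j w^j(k),\\
\lambda^j(k)&=\lambda^j(k-1)+\rho\,(w^j(k)-x(k)).
\end{aligned}\tag{3}
$$
The first line has a unique solution by Minty's theorem [20]. This is Algorithm 1 of [1], with the factor $1/S$ in the costs absorbed into $\rho$ and $\boldsymbol\lambda$. In that algorithm the multipliers sum to zero after one iteration from any initialization.

Fix a solution of (1). The Lyapunov function and stopping residual of [1] are
$$V(k)=\tfrac1\rho\|\boldsymbol\lambda(k)-\boldsymbol\lambda^*\|^2+\rho\|x(k)-x^*\|^2,\qquad r_k=\|\mathbf w(k)-Mx(k-1)\|.$$
We put $R=\sqrt{V(0)/\rho}$. The descent inequality of [1] and the classical rate read
$$V(k)\le V(k-1)-\rho r_k^2,\qquad r_k^2\le R^2/k. \tag{4}$$

### B. Convergence Rates of Scenario-Game ADMM

We first bound the residual by the primal errors
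$$W_k^2=\sum_{t=1}^k\|\mathbf w(t)-Mx^*\|^2,\qquad \Phi_k^2=\sum_{t=1}^k\|F(\mathbf w(t))-F(Mx^*)\|^2 .$$

**Theorem 1.** Under Assumption 1, for every $\rho>0$ and $k\ge1$,
$$r_k^2\le\frac{25(R+2W_k)^2}{k^2}+\frac{30\,W_k\Phi_k}{\rho\,k^{3/2}}. \tag{5}$$
Suppose also that each $F_j$ is $L$-Lipschitz and that, for some $m>0$ and $p\ge2$,
$$\langle\bar F(x)-\bar F(x^*),x-x^*\rangle\ge m\|x-x^*\|^p\quad\text{whenever }\|x-x^*\|\le R. \tag{6}$$
Then $r_k^2\le C\,k^{-1/2-2/p}$, where $C$ depends only on $p,m,L,\rho,R$.

*Proof.* See the Appendix. ∎

This improves on (4) for every $p\in[2,4)$. Quadratic growth gives $r_k^2=O(k^{-3/2})$. Strong monotonicity compares all pairs of points, and it gives a further improvement.

**Theorem 2.** Let Assumption 1 hold, and let $\rho>0$ and $k\ge1$.

1. Suppose each $F_j$ is $L$-Lipschitz and $\bar F$ is $m$-strongly monotone. With $\Gamma=\max\{L,\rho\}/m$,
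$$r_k\le\Big(30\sqrt\Gamma+85\,\frac{\Gamma L}{\rho}\Big)\frac Rk,\qquad \|x(k)-x^*\|^2\le8\Gamma R\,r_k .$$
2. Suppose each $F_j$ is $m$-strongly monotone and $1/\Lambda$-cocoercive. Then
$$r_k\le5\Big(1+\sqrt{\frac{2\rho}m}+\frac12\sqrt{\frac\Lambda m}\Big)\frac Rk,\qquad \|x(k)-x^*\|^2\le\frac\rho m R\,r_k .$$

In both cases, each fixed game and initialization satisfies $r_k^2=o(k^{-2})$ and $\|x(k)-x^*\|^2=o(1/k)$.

*Proof.* See the Appendix. ∎

If every $F_j$ is $m$-strongly monotone and $L$-Lipschitz, part 2 applies with $\Lambda=L^2/m$. Assumption 2 of [1] further requires $F-m\,\mathrm{Id}$ to be $1/(L-m)$-cocoercive, and then one may take $\Lambda=L$.

Under either part, the stopping test $r_k^2\le\epsilon$ is met after $O(\epsilon^{-1/2})$ iterations, whichever constraints bind. The bound (4) gives $O(\epsilon^{-1})$. The number of scenarios, the dimension and the sets $C_j$ enter our bounds only through $R$, which may itself grow with $S$.

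**Remark 2.** If each $F_j$ is the gradient of a convex function, the last term of (5) can be dropped, as explained in the Appendix. That term is the cost of having no potential.

## VI. Worst-Case Examples

We take $\rho=1$ in this section. Multiplying the pseudogradients and multipliers by $\rho$ gives examples for any other penalty. Parts 1 and 2 below are instances of the running example, chosen according to the horizon $k$. Part 3 uses one game for all $k$.

**Theorem 3.** There are two-scenario games satisfying Assumption 1 and Slater's condition, together with initializations, that have the following properties.

1. For every $p\in[2,4]$ and $k\ge1$, there is a six-player game with $5$-Lipschitz pseudogradients and $R\le5$ that satisfies (6) with $m=6^{-4}$, and for which
$$r_k^2\ge e^{-1}k^{-1/2-2/p}.$$
2. For every $m>0$ and all integers $q\ge1$ and $k\ge300q^2\max\{m,1/m\}$, there is a game with $4q+1$ players and $R>0$ whose scenario pseudogradients are affine, $m$-strongly monotone and $50qm$-Lipschitz, and for which
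$$R\,r_k\ \ge\ m\|x(k)-x^*\|^2\ \ge\ 2\cdot10^{-5}\,\frac{qR^2}{k}.$$
3. For every $\varepsilon\in(0,1)$, there is a two-player game in which each $F_j$ is the identity plus a constant and
$$\liminf_{k\to\infty}k^{1/(1-\varepsilon)}\,r_k>0 .$$

*Proof.* See the Appendix. ∎

The games for $p=4$ also satisfy (6) for every $p>4$, with $m=6^{-4}5^{4-p}$. By (4) and Theorem 1, the optimal worst-case exponent of $r_k^2$ under growth of order $p\ge2$ is therefore
$$\max\{1,\ 1/2+2/p\}.$$
In particular, quadratic growth cannot replace strong monotonicity in the bounds of Theorem 2.

Next consider $m$-strongly monotone, $L$-Lipschitz scenarios in arbitrary dimension, with $\rho=m$, $\kappa=L/m\ge50$ and $k\ge300$. Choose $q=\lfloor\min\{\kappa/50,\sqrt{k/300}\}\rfloor$ in part 2. Together with (4) and Theorem 2, this gives
$$\sup\frac{r_k}{R}\ \asymp\ \sup\frac{\|x(k)-x^*\|^2}{R^2}\ \asymp\ \min\Big\{\frac1{\sqrt k},\frac\kappa k\Big\}.$$
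The suprema range over all such games and initializations, and the implied constants are absolute.

For strongly convex optimization, Davis and Yin [3, after Theorem 2.1] left open whether their best-iterate rate holds for the whole sequence. The display above answers the analogous question for these games. The last iterate does attain the rate $1/k$, but no uniform bound independent of $L$ improves on $k^{-1/2}$.

Finally, the game in part 3 satisfies Assumption 2 of [1]. The linear rate of [1] therefore does not extend to general binding convex constraints.

## VII. Conclusion and Future Work

We determined the worst-case residual exponents of SG-ADMM for monotone Lipschitz games with convex constraints, under growth or strong monotonicity of the average game. The numerical constants were not optimized. It remains to find the sharp dependence on the penalty over its whole range, and to allow inexact solutions of the scenario games.

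## Appendix

**Normalization.** Dividing $F_j$ and $\boldsymbol\lambda$ by $\rho$ leaves $\mathbf w,x,r_k,R$ unchanged and divides $m,L,\Lambda,\Phi_k$ by $\rho$. We may therefore assume $\rho=1$ and, after a translation, $x^*=0$.

Let $P$ be the orthogonal projection onto the range of $M$, and let $Q=I-P$. Put
$$w_t=\mathbf w(t),\quad x_t=Mx(t),\quad y_t=\boldsymbol\lambda(t)-\boldsymbol\lambda^*,\quad z_t=x_t+y_t,\quad d_t=z_t-z_{t-1}.$$
By (3), $x_t=Pw_t$, $Py_t=0$, and $d_t=w_t-x_{t-1}$. Thus
$$\|z_t\|^2=V(t),\qquad \|d_t\|=r_t,\qquad w_t=x_t+Qd_t,\qquad \|Qw_t\|\le r_t .$$

Define $g(w)=\langle F(0)+\boldsymbol\lambda^*,w\rangle$ on $C_1\times\dots\times C_S$, and $g=+\infty$ elsewhere. By (1), $0\in\partial g(0)$, so $g\ge g(0)=0$. With $G_t=F(w_t)-F(0)$, the first line of (3) becomes
$$\xi_t:=-y_t-Pd_t=G_t+\eta_t,\qquad \eta_t\in\partial g(w_t).$$
Orthogonality gives, for all $s,t\ge1$,
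$$\langle\xi_s,w_t\rangle=-\langle y_s,d_t\rangle-\langle d_s,x_t\rangle. \tag{7}$$
Finally, write $D_t=\langle\xi_t,w_t\rangle$ and $B(u,v)=\langle F(u)-F(v),u-v\rangle\ge0$.

**Proofs.** The upper bounds rest on four lemmas. The first collects standard proximal point estimates (cf. [2], [9]) and implies (4).

**Lemma 1.** Under Assumption 1, the sequences $\|z_t\|$ and $r_t$ are nonincreasing, and
$$\sum_{t\ge1}(r_t^2+2D_t)\le R^2,\qquad B(w_t,0)\le D_t\le Rr_t. \tag{8}$$
For all integers $s,\tau\ge1$,
$$\sum_{t\ge s+\tau}\big(\|d_t-d_{t-\tau}\|^2+2B(w_t,w_{t-\tau})\big)\le\tau^2r_s^2. \tag{9}$$
Moreover, $(x(t),\boldsymbol\lambda(t))$ converges to a solution of (1).

*Proof.* By (7), $D_t=-\langle z_t,d_t\rangle$, so
$$\|z_{t-1}\|^2-\|z_t\|^2=r_t^2+2D_t.$$
Also, $D_t-B(w_t,0)=\langle\eta_t,w_t\rangle\ge0$, because $\partial g$ is monotone and $0\in\partial g(0)$. This proves the monotonicity of $\|z_t\|$ and (8).

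For $t>\tau$, identity (7) and monotonicity of $\partial g$ give
$$-\langle z_t-z_{t-\tau},d_t-d_{t-\tau}\rangle=\langle\xi_t-\xi_{t-\tau},w_t-w_{t-\tau}\rangle\ge B(w_t,w_{t-\tau}).$$
Hence
$$\|z_{t-1}-z_{t-1-\tau}\|^2-\|z_t-z_{t-\tau}\|^2\ge\|d_t-d_{t-\tau}\|^2+2B(w_t,w_{t-\tau}).$$
The case $\tau=1$ shows that $r_t$ is nonincreasing. Summing over $t\ge s+\tau$ and using $\|z_{s+\tau-1}-z_{s-1}\|\le\tau r_s$ proves (9).

The iterates are bounded, $r_t\to0$, and $F_j+\mathcal N_{C_j}$ has closed graph. Hence a cluster point exists and solves (1). With this point as the reference solution, $\|z_t\|$ is nonincreasing and has a subsequence tending to zero. The whole sequence therefore converges. ∎

Fix $k$ with $r_k>0$. The residual bounds are trivial otherwise. Write $W=W_k$ and, for $1\le s\le k$, let $T_s=\sum_{t=s}^kr_t^2$.

**Lemma 2.** Let $\tau=\lfloor\sqrt{T_s}/r_s\rfloor$ and $\Delta_s^2=\sum_{t=s+\tau}^k\|G_t-G_{t-\tau}\|^2$, where an empty sum is zero. Then
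$$T_s\le\frac52\,r_s\Big(R+2W+\frac{W\Delta_s}{\sqrt{T_s}}\Big).$$

*Proof.* Since $T_s\ge r_s^2$, we have $\tau\ge1$. By (8) and the definition of $\tau$,
$$\tau r_s\le\sqrt{T_s}\le R,\qquad 1/\tau\le2r_s/\sqrt{T_s}. \tag{10}$$

Set $\psi_t=\langle\eta_t,w_t\rangle-g(w_t)$. The subgradient inequality at $w_t$, evaluated at $0$, gives $\psi_t\ge0$. Since $g\ge0$, we also have $\psi_t\le D_t\le Rr_t$.

The subgradient inequality at $w_{t-\tau}$, evaluated at $w_t$, reads
$$\langle\eta_{t-\tau}-\eta_t,w_t\rangle\le\psi_{t-\tau}-\psi_t .$$
Substituting $\eta=\xi-G$ and using (7), we obtain
$$
\langle z_t-z_{t-\tau},d_t\rangle\le\psi_{t-\tau}-\psi_t+\langle d_{t-\tau},x_t\rangle-\langle x_{t-\tau},d_t\rangle+\langle G_{t-\tau}-G_t,w_t\rangle. \tag{11}
$$
We sum (11) over $s+\tau\le t\le k$.

On the right, the $\psi$ terms contribute at most $\sum_{t=s}^{s+\tau-1}\psi_t\le\tau Rr_s$. By Cauchy–Schwarz and $\|x_t\|\le\|w_t\|$, the other terms contribute at most $2W\sqrt{T_s}+W\Delta_s$.

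On the left, $r_{t-l}\ge r_t$ implies
$$\langle z_t-z_{t-\tau},d_t\rangle=\sum_{l=0}^{\tau-1}\langle d_{t-l},d_t\rangle\ge\tau r_t^2-\frac12\sum_{l=1}^{\tau-1}\|d_t-d_{t-l}\|^2 .$$
Apply (9) with each lag $l$, and use $\sum_{l<\tau}l^2\le\tau^3/3$ and (10). The summed left side is at least
$$\tau(T_s-\tau r_s^2)-\frac{\tau^3r_s^2}6\ \ge\ \frac56\tau T_s-\tau Rr_s .$$

Combining the two estimates gives
$$\tfrac56T_s\le2Rr_s+(2W\sqrt{T_s}+W\Delta_s)/\tau.$$
The second part of (10) yields the claim with constant $12/5\le5/2$. ∎

**Lemma 3.** Suppose $A_1,A_2\ge0$ and $T_s\le r_s(A_1+A_2/\sqrt{T_s})$ for $1\le s\le k$. Then
$$r_k^2\le4A_1^2/k^2+6A_2/k^{3/2}.$$

*Proof.* Let $\nu=\lceil k/2\rceil$ and $A=A_1+A_2/\sqrt{T_\nu}$. For $s\le\nu$ we have $T_s\le Ar_s$. Therefore
$$\frac1{T_1}\ge\frac{r_1^2}{T_1^2}\ge\frac1{A^2},\qquad \frac1{T_{s+1}}-\frac1{T_s}=\frac{r_s^2}{T_sT_{s+1}}\ge\frac1{A^2}\quad(s<\nu).$$
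Summing gives $\sqrt{\nu T_\nu}\le A$. Consequently
$$T_\nu\le A_1\sqrt{T_\nu/\nu}+\frac{A_2}{\sqrt\nu}\le\frac{T_\nu}2+\frac{A_1^2}{2\nu}+\frac{A_2}{\sqrt\nu}.$$
The claim follows from $T_\nu\ge kr_k^2/2$, $\nu\ge k/2$ and $4\sqrt2\le6$. ∎

The scenario iterates are not in consensus, so assumptions on $\bar F$ do not apply to them directly. The next lemma transfers those assumptions.

**Lemma 4.** Let each $F_j$ be monotone and $L$-Lipschitz. For every $u$,
$$B(Pu/2,0)\le B(u,0)+L\|Qu\|^2. \tag{12}$$
If $\bar F$ is $m$-strongly monotone, then for all $u,v$,
$$\frac m8\|P(u-v)\|^2\le B(u,v)+3L(\|Qu\|^2+\|Qv\|^2). \tag{13}$$

*Proof.* For any $u,v,c$, put $c'=u+v-c$. Comparing the coefficients of $F(u),F(v),F(c),F(c')$ verifies the parallelogram identity
$$B(u,c)+B(v,c)+B(u,c')+B(v,c')=B(u,v)+B(c,c').$$
By monotonicity and Lipschitz continuity,
$$B(u,c)+B(v,c)\le B(u,v)+L\|u+v-2c\|^2. \tag{14}$$
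Taking $v=0$ and $c=Pu/2$ gives (12).

For (13), take $c=P(u+v)/2$ and $c_u=(Pu+c)/2$. Both lie in the range of $M$, and $c_u-c=P(u-v)/4$. Applying (14) to the triple $(u,c,c_u)$ gives
$$\frac m{16}\|P(u-v)\|^2\le B(c,c_u)\le B(u,c)+L\|Qu\|^2.$$
Add the same inequality with $u$ and $v$ exchanged. Then bound $B(u,c)+B(v,c)$ by (14), using $\|Q(u+v)\|^2\le2\|Qu\|^2+2\|Qv\|^2$. ∎

*Proof of Theorem 1.* The triangle inequality gives $\Delta_s\le2\Phi_k$. By Lemma 2, Lemma 3 applies with $A_1=\frac52(R+2W)$ and $A_2=5W\Phi_k$. This proves (5).

Now assume (6) and Lipschitz continuity, and let $\Gamma=\max\{L,1\}/m$. Since $\|x_t\|\le R$, inequalities (12) and (8) give
$$m\|x_t/2\|^p\le D_t+Lr_t^2. \tag{15}$$
Hence $\sum_{t\ge1}\|x_t\|^p\le2^p\Gamma R^2$. By Hölder's inequality,
$$W^2\le\sum_{t=1}^k(r_t^2+\|x_t\|^2)\le R^2+4(\Gamma R^2)^{2/p}k^{1-2/p}.$$
Because $\Phi_k\le LW$, inequality (5) implies
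$$r_k^2\le50R^2k^{-2}+(200+30L)W^2k^{-3/2}.$$
Inserting the bound on $W^2$ finishes the proof. ∎

For Remark 2, write $F-F(0)=\nabla\varphi$ with $\varphi$ convex and $\varphi\ge\varphi(0)=0$. Repeat the proof of Lemma 2 with $g+\varphi$, $\xi_t$ and $0$ in place of $g$, $\eta_t$ and $G_t$. Then $\Delta_s=0$, and Lemma 3 applies with $A_2=0$.

*Proof of Theorem 2.* For the lag $\tau$ of Lemma 2, inequalities (9) and (10) give
$$\sum_{t=s+\tau}^kB(w_t,w_{t-\tau})\le T_s/2. \tag{16}$$

*Part 1.* Note that $m\le L$, so $\Gamma\ge1$. By (15) with $p=2$,
$$\|w_t\|^2\le\|x_t\|^2+r_t^2\le(4D_t+5Lr_t^2)/m.$$
Thus $W^2\le5\Gamma R^2$ by (8). By (13),
$$\|w_t-w_{t-\tau}\|^2\le\frac8mB(w_t,w_{t-\tau})+\frac{26L}m(r_t^2+r_{t-\tau}^2).$$
Summing and using (16) gives $\Delta_s^2\le56L^2\Gamma T_s$. Lemmas 2 and 3, with $A_2=0$, now yield
$$r_k\le5\big(1+2\sqrt{5\Gamma}+\sqrt{280}\,L\Gamma\big)\frac Rk\le\big(30\sqrt\Gamma+85L\Gamma\big)\frac Rk .$$
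Finally, (15), (8) and $r_k\le R$ give
$$\|x_k\|^2\le4(1+L)Rr_k/m\le8\Gamma Rr_k.$$

*Part 2.* Here $m\|w_t\|^2\le B(w_t,0)\le D_t$. By (8), $W^2\le R^2/(2m)$ and $m\|x_k\|^2\le Rr_k$. Cocoercivity and (16) give $\Delta_s^2\le\Lambda T_s/2$. Lemmas 2 and 3 apply with
$$A_1=\tfrac52R\big(1+\sqrt{2/m}+\tfrac12\sqrt{\Lambda/m}\big),\qquad A_2=0,$$
which gives the residual bound.

*Little-$o$ rates.* Strong monotonicity makes $x^*$ unique. Take the limit in Lemma 1 as the reference solution, and apply the bounds above to the run that starts at iteration $\lfloor k/2\rfloor$. Its initial distance $\|z_{\lfloor k/2\rfloor}\|$ tends to zero. ∎

For the lower bounds, we first reduce the running example to a simpler recursion.

**Lemma 5.** Suppose $\|a_0\|^2+\|v_0\|^2\le25$, and define $(a_t,v_t)$ by
$$a_t-a_{t-1}+H(a_t)+\Theta^\top v_t=0,\qquad v_t-v_{t-1}-\Theta a_t=0. \tag{17}$$
Then
$$x(t)=(a_t,0),\qquad w^\pm(t)=(a_t,\pm\Theta a_t),\qquad \lambda^\pm(t)=\lambda^{*\pm}+(0,\pm v_t)$$
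is a run of (3) on the game (2) with $\rho=1$. It has $R^2=\|a_0\|^2+\|v_0\|^2$ and $r_t\ge\|\Theta a_t\|$.

*Proof.* Recursion (17) applies the resolvent of a continuous monotone map that vanishes at $0$. It is therefore uniquely solvable, and $\|(a_t,v_t)\|\le5$ for all $t$. In particular, $\nu_\pm=5\cdot\mathbf 1\pm v_t\ge0$.

All constraints of scenario $\pm$ bind at $w^\pm(t)$, so
$$(\pm\Theta^\top\nu_\pm,-\nu_\pm)\in\mathcal N_{C_\pm}(w^\pm(t)).$$
The gradient term in (2) vanishes at this point. With this normal vector, substitution into (3) gives exactly (17). The statements about $R$ and $r_t$ follow from their definitions. ∎

We identify $\mathbb R^2$ with $\mathbb C$, equipped with the real inner product. Suppose that on one real or complex coordinate, $\Theta$ is multiplication by $\vartheta>0$ and $H$ is multiplication by $\zeta+\vartheta^2/\zeta$, where $\zeta\ne0$ and $\operatorname{Re}\zeta\ge0$. Substitution shows that (17) has the solution
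$$v_t=(1+\zeta)^{-t}v_0,\qquad a_t=-\zeta v_t/\vartheta. \tag{18}$$
Note also that $\operatorname{Lip}(F_\pm)\le\operatorname{Lip}(H)+2\beta$.

*Proof of Theorem 3, part 1.* Put $\epsilon=k^{-1/p}$, $\gamma=\epsilon^{p-2}\le1$ and $\beta=1$. Let $a=(\alpha,\omega)\in\mathbb R\times\mathbb C$. Let $\Pi_K$ be the projection onto the closed convex set $K=\{a:|\omega|\le\alpha\le3\epsilon\}$. Define
$$\Theta a=\big(\sqrt{\gamma/k}\,\alpha,\ k^{-1/4}\omega\big),\qquad H(a)=\big((\gamma+1/k)\alpha,\ \mathrm i(k^{-1/2}-1)\omega\big)+a-\Pi_K(a).$$
The map $H$ is monotone and $3$-Lipschitz, so each $F_\pm$ is monotone and $5$-Lipschitz.

On $K$, the two coordinates have the form required in (18), with $\zeta=1/k$ and $\zeta=\mathrm i/\sqrt k$. Start from $a_0=(3\epsilon,\epsilon)$, with $v_0$ determined by (18). The points
$$\alpha_t=3\epsilon(1+1/k)^{-t},\qquad \omega_t=\epsilon(1+\mathrm i/\sqrt k)^{-t}$$
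lie in $K$ for $t\le k$, because $3/e>1$. They are therefore the actual iterates.

We have $\|v_0\|^2=9k\gamma\epsilon^2+\sqrt k\,\epsilon^2\le10$, using $p\le4$. Hence $R^2\le20$, and Lemma 5 gives
$$r_k^2\ge k^{-1/2}|\omega_k|^2=k^{-1/2}\epsilon^2(1+1/k)^{-k}\ge e^{-1}k^{-1/2-2/p}.$$

It remains to check (6). Let $\delta=\operatorname{dist}(a,K)$. Then $|\omega|\le|\alpha|+\sqrt2\,\delta$, so $\|a\|^2\le3\alpha^2+4\delta^2$. Since $0\in K$,
$$\langle H(a),a\rangle\ge\gamma\alpha^2+\delta^2\ge\gamma\|a\|^2/4 .$$

- If $\|a\|\le9\epsilon$, then $\gamma\ge\|a\|^{p-2}/81$, so $\langle H(a),a\rangle\ge\|a\|^p/324$.
- If $9\epsilon\le\|a\|\le5$, then $\delta\ge\|a\|-3\sqrt2\,\epsilon\ge\|a\|/2$, so $\langle H(a),a\rangle\ge\|a\|^2/4\ge\|a\|^p/100$.

For $x=(a,b)$ with $\|x\|\le5$, it follows that
$$\langle\bar F(x)-\bar F(0),x\rangle=\langle H(a),a\rangle+\|\Theta a\|^2+\|b\|^2\ge\frac{\max\{\|a\|,\|b\|\}^p}{324}\ge6^{-4}\|x\|^p.\qquad ∎$$

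*Proof of Theorem 3, part 2.* We use $q$ slowly damped rotations whose phases align at time $k$, and one additional player who responds to their sum.

*The game.* Let $\beta=3m$. For $l=0,\dots,q-1$, set
$$\zeta_l=e^{(1+2\pi\mathrm il)/k}-1,\qquad \vartheta_l^2=\frac{\beta|\zeta_l|^2}{\operatorname{Re}\zeta_l},\qquad H_l=\zeta_l+\frac{\vartheta_l^2}{\zeta_l}.$$
The bound $|e^z-1-z|\le|z|^2$ for $|z|\le1$ gives
$$|\zeta_l-(1+2\pi\mathrm il)/k|\le40q^2/k^2\le1/(2k).$$
Consequently
$$\frac1{2k}\le\operatorname{Re}\zeta_l\le\frac3{2k},\quad |\zeta_l|\le\frac{7q}k,\quad \vartheta_l^2\le\frac{98\beta q^2}k,\quad \operatorname{Re}H_l\ge\beta,\quad |H_l|\le43qm .$$

Let $a=(\omega,\alpha)\in\mathbb C^q\times\mathbb R$, $u=q^{-1/2}(1,\dots,1)\in\mathbb C^q$, and $\sigma=\sqrt{\beta q/(32k)}$. Define
$$H(a)=\big((H_l\omega_l)_l,\ \beta\alpha\big),\qquad \Theta a=(\vartheta_l\omega_l)_l+\sigma\alpha u .$$
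Then $\|\Theta\|^2\le\max_l\vartheta_l^2+\sigma^2\le99\beta q^2/k\le1$, and $F_\pm$ is $50qm$-Lipschitz. It is $m$-strongly monotone because $H$ is $3m$-strongly monotone and
$$\|a\|^2+\|b\|^2\le3\big(\|a\|^2+\|b\mp\Theta a\|^2\big).$$

*A reference trajectory.* Let $(\bar\omega_t,\bar v_t)$ be given coordinatewise by (18), with $\bar v_0=u$. Start (17) from $a_0=(\bar\omega_0,0)$ and $v_0=u$. Then
$$1\le R^2\le1+\max_l\operatorname{Re}\zeta_l/\beta\le2.$$
Put
$$\phi_t=\langle u,\bar v_t\rangle=\frac{e^{-t/k}}q\sum_{l=0}^{q-1}\cos\frac{2\pi lt}k,\qquad J=\Big\lfloor\frac k{8q}\Big\rfloor .$$
Clearly $|\phi_t|\le1$. Orthogonality of the discrete Fourier modes gives $\sum_{t=1}^k\phi_t^2\le k/q$. For $k-J\le t\le k$, we have $\phi_t\ge e^{-1}\cos(\pi/4)\ge1/4$.

*Comparison.* The error $E_t=(\omega_t-\bar\omega_t,\alpha_t,v_t-\bar v_t)$ satisfies (17), except that the right side of the $\alpha$ equation is $-\sigma\phi_t$. Taking the inner product with $E_t$ gives
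$$\tfrac12\big(\|E_t\|^2-\|E_{t-1}\|^2\big)\le-\beta\alpha_t^2-\sigma\phi_t\alpha_t\le\frac{\sigma^2\phi_t^2}{4\beta}.$$
Since $E_0=0$, we get $\|E_t\|^2\le\sigma^2k/(2\beta q)=1/64$ for $t\le k$. Thus $|\langle u,v_t\rangle|\le9/8$ for $t\le k$, and $\langle u,v_t\rangle\ge1/8$ for $k-J\le t\le k$.

*The last iterate.* The $\alpha$ equation in (17) is
$$(1+\beta)\alpha_t=\alpha_{t-1}-\sigma\langle u,v_t\rangle,\qquad\alpha_0=0.$$
By induction, $|\alpha_t|\le9\sigma/(8\beta)$ for $t\le k$. Also, $J\ge k/(9q)$ gives $\beta J\ge100$, so $\chi:=(1+\beta)^{-J}\le1/20$. Iterating over the last $J$ steps yields
$$\alpha_k\le\frac\sigma{8\beta}\big(9\chi-(1-\chi)\big)\le-\frac\sigma{16\beta}.$$
Therefore
$$m\|x(k)\|^2\ge\frac{m\sigma^2}{256\beta^2}=\frac q{24576\,k}\ge2\cdot10^{-5}\,\frac{qR^2}k .$$
The inequality $Rr_k\ge m\|x(k)\|^2$ comes from part 2 of Theorem 2. ∎

*Proof of Theorem 3, part 3.* On $\mathbb R^2$, take
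$$F_\pm(a,b)=(a+1,\ b\mp1),\qquad C_\pm=\Big\{(a,b): a\ge\frac{|b|^{1+\varepsilon}}{1+\varepsilon}\Big\}.$$
Slater's condition holds, and $x^*=0$, $\lambda^{*\pm}=(0,\pm1)$ solves (1). Start from $x(0)=0$ and $\boldsymbol\lambda(0)=0$.

By symmetry and uniqueness of the scenario solutions,
$$w^\pm(t)=(a_t,\pm b_t),\qquad x(t)=(a_t,0),\qquad \lambda^\pm(t)=(0,\pm(1-v_t)),$$
with $v_0=1$. Writing $\nu_t\ge0$ for the constraint multiplier, (3) becomes
$$\nu_t=1+2a_t-a_{t-1},\qquad v_t=b_t+\nu_t|b_t|^\varepsilon\operatorname{sgn}b_t,\qquad v_{t-1}=v_t+b_t .$$
The numbers $b_t,v_t,v_{t-1}$ have the same sign, so all are positive by induction.

Theorem 2 gives $a_t\to0$ and $b_t\le r_t\to0$. Hence $\nu_t\to1$ and $v_t\sim b_t^\varepsilon$. It follows that $v_{t-1}-v_t\sim v_t^{1/\varepsilon}$ and $v_{t-1}/v_t\to1$. By the mean value theorem,
$$v_t^{1-1/\varepsilon}-v_{t-1}^{1-1/\varepsilon}\longrightarrow1/\varepsilon-1 .$$
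Summing gives $v_t^{1-1/\varepsilon}\sim(1/\varepsilon-1)t$. Thus
$$r_t\ge b_t\sim\big((1/\varepsilon-1)\,t\big)^{-1/(1-\varepsilon)}.\qquad ∎$$
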